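\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\WL}[1]{\texttt{#1-WL}}
\newcommand{\FWL}[1]{\texttt{#1-FWL}}
\newcommand{\IGN}[1]{\texttt{#1-IGN}}
\newcommand{\IGNs}[1]{\texttt{#1-IGN}s}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\FW}{\mathcal{F}_{\mathrm{WL}}}
\newcommand{\FI}{\mathcal{F}_{\mathrm{IGN}}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\DeclareMathOperator{\MP}{MP}

\title{Bounding Subgraph GNNs with a Single Closure Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Node-based Subgraph GNNs pass messages on one subgraph for each node of their input. Frasca, Bevilacqua, Bronstein and Maron proved that graphs distinguished by these models are also distinguished by a third-order Invariant Graph Network (\IGN{3}), and hence by the \WL{3} test. In this paper, we derive both bounds from one short argument. The functions computed by \IGNs{3} on a pair of graphs, and the functions of their stable \WL{3} colours, are both closed under pointwise maps and sums along an axis. One identity turns these two operations into matrix multiplication, and every Subgraph GNN in question is a composition of matrix products and entrywise maps. The proof starts from the definitions and invokes no external theorem. It allows arbitrary message-passing base-encoders and gives a \IGN{3} that reproduces the outputs on the two graphs exactly.
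\end{abstract}

\section{Introduction}

Message Passing Neural Networks (MPNNs) separate no more graphs than the Weisfeiler-Leman (WL) test~\cite{morris,xu}. \emph{Subgraph GNNs} get past this limit by running an MPNN on many subgraphs of the input, most often one per node~\cite{esan,cotta,idgnn,ngnn,gnnak}. Frasca et al.~\cite[Theorem~6 and Corollary~7]{frasca} showed that these node-based models have a limit of their own: they are no more expressive than \IGNs{3}, and no more expressive than \WL{3}.

The original proof is long. It splits a third-order tensor into five orbits and programs a \IGN{3}, orbit by orbit, for each policy, layer and readout. It also imports two theorems, one on memorisation by ReLU networks~\cite{yun} and one bounding \IGNs{3} by \WL{3}~\cite{geertsign}. Other work offers more direct routes to the bound by the folklore test \FWL{2}~\cite{tl,osan,swl}. To recover the \IGN{3} statement from there, one must still pass from \FWL{2} to \WL{3} and then simulate \WL{3} by a network~\cite{ppgn}.

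\textbf{Main contributions.} We prove both bounds without comparing \IGNs{3} and \WL{3} in either direction. There are three steps.
\begin{enumerate}
\item A Subgraph GNN is a formula in matrix products and entrywise maps (Lemma~\ref{lem:expr}).
\item \WL{3} and \IGNs{3} each define a family of functions on node triples that is closed under pointwise maps and axis sums (Lemma~\ref{lem:closed}).
\item Any such family can multiply matrices (Lemma~\ref{lem:product}).
\end{enumerate}
The output of the Subgraph GNN therefore lies in both families, and the two bounds follow. The architectures appear only in the first step, as a table of matrix identities. The only network construction is in the second step, and does not depend on the architecture. The third step is a single equation.

\section{Previous and related work}

\textbf{Expressive power of Subgraph GNNs.} Concurrently with~\cite{frasca}, Qian et al.~\cite{osan} bounded ordered subgraph networks within the WL hierarchy; they do not establish that their framework captures DSS-GNN. Zhang et al.~\cite{swl} cover cross-subgraph aggregation as well. Working with connected graphs, they bound each network by a colour refinement, reduce the policies to node marking by showing that colours encode distances, compare aggregation schemes, and bound the strongest by a localised \FWL{2}. Their results are finer than the theorem considered here and include a strict gap to \FWL{2}. Our proof needs no intermediate refinement algorithm and no reduction between policies.

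\textbf{Invariant graph networks.} \texttt{IGN}s are due to Maron et al.~\cite{ign}. They are bounded by \WL{k}~\cite{azizian,geertsign}, and they attain it~\cite{ppgn}. The latter proof encodes multisets by multi-symmetric power sums, which it computes by a pointwise map followed by an axis sum, and then applies universal approximation. We use the same two operations. As in~\cite{frasca}, we exploit the fact that only finitely many values occur on two graphs, and we carry values past a ReLU $\sigma$ by writing $u=\sigma(u)-\sigma(-u)$. The folklore interpolation by hat functions takes the place of approximation and memorisation theorems.

\textbf{Matrix and tensor languages.} This line of work is the closest to ours. The link between stable colourings and matrix algebras goes back to Weisfeiler and Leman~\cite{wl}. Balcilar et al.~\cite{balcilar} bound GNNs by writing them in the matrix language MATLANG~\cite{matlang} and quoting the separation theorems of Geerts~\cite{geertsla}. Geerts and Reutter~\cite{tl} develop this method for a tensor language, whose three-index fragment they relate to \FWL{2} through counting logic. Our closed families are a semantic counterpart of that fragment. Given a translation such as Lemma~\ref{lem:expr}, one could finish by quoting their theorem, the equivalence of \FWL{2} and \WL{3}, and the simulation in~\cite{ppgn}. Lemmas~\ref{lem:closed} and~\ref{lem:product} replace all three.

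Two formulas below also have earlier sources. Wang and Zhang~\cite{pygho} implement message passing on induced subgraphs as a masked matrix product, which is our Equation~\eqref{eq:mp}. Equation~\eqref{eq:product} is the definition of relational composition in cylindric algebras~\cite{hmt}, with sums in place of existential quantifiers. Our contribution is to combine these ideas into a short, self-contained proof of both bounds.

\section{Node-based Subgraph GNNs in matrix form}\label{sec:gnn}

\textbf{Notation.} A graph $G=(A,X)$ is finite, simple and undirected, with a set $V$ of $n\geq1$ nodes, adjacency matrix $A$ and node features $x_i\in\R^d$. Throughout, we fix two graphs $G_1,G_2$ with node sets $V_1,V_2$. They may be disconnected or differ in size. We write $I$ for the identity matrix, $J$ for the all-ones matrix, $\odot$ for the entrywise product and $\sigma$ for the ReLU. Matrices may have vector entries, in which case products with scalar matrices act channel by channel. The proofs are collected in Appendix~\ref{app:proofs}.

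\textbf{Selection policies.} The subgraph rooted at $k$ has a set of members $V^k\subseteq V$ and keeps the edges with both ends in $V^k$; other nodes are left isolated. We write $\sim_k$ for its adjacency and $\sim$ for that of $G$. The class $\Pi$ of~\cite{frasca} consists of node-deletion (ND, $V^k=V\setminus\{k\}$), node-marking (NM, $V^k=V$), and plain and marked ego-networks of any depth $h$ (EGO and EGO+, where $V^k$ is the ball of radius $h$ around $k$). The \emph{mask} $M_{ki}=\ind{i\in V^k}$ is symmetric and equals, respectively,
\begin{equation}\label{eq:mask}
M=J-I,\qquad M=J,\qquad M=\ind{(I+A)^h>0}\quad\text{(entrywise)}.
\end{equation}

\textbf{Architectures.} A Subgraph GNN keeps a state $x^k_i$ for node $i$ in subgraph $k$. The state starts as $x_i$, with the mark $\ind{k=i}$ appended under NM and EGO+. A stack of layers updates the states, and a readout turns them into the output $\mathcal{N}_\Theta(G)$, where $\Theta$ denotes the weights.

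\begin{definition}[The family $\Upsilon$ of~\cite{frasca}]
$\Upsilon$ consists of DS-GNN and DSS-GNN~\cite{esan} with any policy in $\Pi$, $(n-1)$-Reconstruction GNN~\cite{cotta}, GNN-AK and GNN-AK-ctx~\cite{gnnak}, NGNN~\cite{ngnn} and ID-GNN~\cite{idgnn}.
\end{definition}

Appendix~\ref{app:arch} lists their equations for the base-encoder of Morris et al.~\cite{morris}. We also allow any other \emph{message-passing base-encoder}, that is, any update of a node by a function of its state and of the multiset of its neighbours' states.

\textbf{Matrix expressions.} Arrange the states in a matrix $H_{ki}=x^k_i$. Subgraph $k$ has the edge $\{j,i\}$ exactly when $M_{kj}A_{ji}M_{ki}=1$. Message passing on all subgraphs at once is therefore a masked product:
\begin{equation}\label{eq:mp}
\sum_{j\sim_k i}x^k_j=\MP(H)_{ki},\qquad \MP(H)=M\odot\big((M\odot H)A\big).
\end{equation}

\begin{definition}[Matrix expressions]
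Let $\bar X_{ki}=x_i$. A \emph{matrix expression} is a formula built from $I$, $A$ and the channels of $\bar X$ by matrix products and entrywise maps $\varphi(P_1,\dots,P_r)$, where $\varphi:\R^r\to\R$ is arbitrary. A vector-valued expression is a tuple of these, one per channel.
\end{definition}

Sums, $\odot$, the constant $J$, and the application of a weight matrix or an MLP to every entry are all entrywise maps. Thus \eqref{eq:mask} and~\eqref{eq:mp} use only the permitted operations. The same holds for the other steps of every model.

\begin{lemma}[Subgraph GNNs are matrix expressions]\label{lem:expr}
Let $\mathcal{N}\in\Upsilon$ have any message-passing base-encoders and any weights $\Theta$. There is a matrix expression all of whose entries, on $G_b$, equal $\mathcal{N}_\Theta(G_b)$, for $b=1,2$.
\end{lemma}

\section{A closure property shared by 3-WL and 3-IGNs}\label{sec:closed}

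Both \WL{3} and \IGNs{3} attach values to the finite set of triples $\T=V_1^3\sqcup V_2^3$. For $a\in\{1,2,3\}$, the \emph{$a$-line} through $t\in\T$ consists of the triples obtained by letting the $a$-th coordinate of $t$ range over the nodes of its graph. For $f:\T\to\R$, the \emph{axis sum} $(S_af)(t)$ is the sum of $f$ over this line. We write $e_{ab}(t)=\ind{t_a=t_b}$.

\begin{definition}[Closed families]
A set $\F$ of functions $\T\to\R$ is \emph{closed} if:
\begin{itemize}
\item[\textup{(C1)}] it contains $e_{12},e_{13},e_{23}$, the function $(k,i,j)\mapsto A_{ki}$ and each channel of $(k,i,j)\mapsto x_i$;
\item[\textup{(C2)}] $\varphi(f_1,\dots,f_r)\in\F$ for all $f_1,\dots,f_r\in\F$ and all $\varphi:\R^r\to\R$;
\item[\textup{(C3)}] $S_1f,S_2f,S_3f\in\F$ for all $f\in\F$.
\end{itemize}
A vector-valued function is said to be in $\F$ when all its channels are.
\end{definition}

\textbf{The \WL{3} family.} We use the same version of the test as~\cite{frasca,ppgn}. The initial colour of a triple records the features of its three coordinates, and which coordinates are equal or adjacent. A round replaces the colour of $t$ by the tuple of its old colour and the multisets of colours on its $1$-, $2$- and $3$-line. Each round refines the partition of $\T$, so we reach a \emph{stable} colouring, whose classes a further round does not split. The test distinguishes $G_1,G_2$ if their multisets of stable colours differ. Let $\FW$ be the set of functions that are constant on each stable colour class.

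\textbf{The \IGN{3} family.} An equivariant layer from order $p$ to order $q$ has the form~\cite{ign}
\begin{equation}\label{eq:layer}
L(Y)_s=b_{[s]}+\sum_{t\in V^p}W_{[s,t]}\,Y_t,\qquad s\in V^q,
\end{equation}
where $[\,\cdot\,]$ is the pattern of equalities among the listed coordinates. The same weights thus apply to graphs of every size. The input is the second-order tensor with the features on its diagonal and the adjacency off it. A \IGN{3} applies a stacking $L_m\circ\sigma\circ\dots\circ\sigma\circ L_1$ of layers of order at most three, then an invariant layer ($q=0$), then an MLP. Let $\FI$ be the set of functions on $\T$ computed, with the same weights on both graphs, by stackings whose layers all have $q=3$ and whose output has one channel.

\begin{lemma}[\WL{3} and \IGNs{3} give closed families]\label{lem:closed}
$\FW$ and $\FI$ are closed.
\end{lemma}

For $\FW$, this restates the stability of the colouring. For $\FI$, the main point is (C2), which holds because $\T$ is finite.

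\section{Two representational bounds for Subgraph GNNs}\label{sec:bound}

We now connect the two previous sections. Given a matrix $P$ on each of the two graphs, define $\widehat P$ on $\T$ by $\widehat P(k,i,j)=P_{ki}$. The unused third coordinate can serve as the summation index of a product:
\begin{equation}\label{eq:product}
\widehat{PQ}=S_3\Big(S_2\big(e_{23}\,\widehat P\big)\cdot S_1\big(e_{13}\,\widehat Q\big)\Big).
\end{equation}

\begin{lemma}[Closed families contain all matrix expressions]\label{lem:product}
If $\F$ is closed and $P$ is a matrix expression, then $\widehat P\in\F$.
\end{lemma}

Together, the three lemmas place the output of a Subgraph GNN in both $\FI$ and $\FW$. The first membership gives Theorem~6 of~\cite{frasca}, and the second gives its Corollary~7.

\begin{theorem}[The \IGN{3} bound]\label{thm:ign}
Let $G_1,G_2$ be any two graphs, and let $\mathcal{N}\in\Upsilon$ have any message-passing base-encoders and any weights $\Theta$. Some \IGN{3} $\mathcal{M}_\Omega$ satisfies $\mathcal{M}_\Omega(G_b)=\mathcal{N}_\Theta(G_b)$ for $b=1,2$. In particular, it distinguishes the two graphs whenever $\mathcal{N}_\Theta$ does.
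\end{theorem}

\begin{corollary}[The \WL{3} bound]\label{cor:wl}
In the same setting, $\mathcal{N}_\Theta(G_1)\neq\mathcal{N}_\Theta(G_2)$ implies that \WL{3} distinguishes $G_1,G_2$.
\end{corollary}

\section{Conclusions}

The \IGN{3} and \WL{3} bounds have a common cause: pointwise maps and axis sums on triples are enough to multiply matrices. To bound a further architecture, it suffices to write it as a matrix expression. For example, the \texttt{SUN} layer of~\cite{frasca} uses only $H$ and the terms of Table~\ref{tab:terms}, and its separate weights for roots amount to giving $I$ as one more argument to an entrywise map.

The proof applies unchanged to any finite set of graphs. As in the original theorem, the \IGN{3} depends on the graphs considered, and we make no attempt to keep it small. The argument gives upper bounds only; for their strictness we refer to~\cite{swl}.

\begin{thebibliography}{99}
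\small

\bibitem{azizian} W.~Azizian and M.~Lelarge. Expressive power of invariant and equivariant graph neural networks. In \emph{ICLR}, 2021.

\bibitem{balcilar} M.~Balcilar, P.~H\'eroux, B.~Ga\"uz\`ere, P.~Vasseur, S.~Adam, and P.~Honeine. Breaking the limits of message passing graph neural networks. In \emph{ICML}, 2021. arXiv:2106.04319.

\bibitem{esan} B.~Bevilacqua, F.~Frasca, D.~Lim, B.~Srinivasan, C.~Cai, G.~Balamurugan, M.~M. Bronstein, and H.~Maron. Equivariant subgraph aggregation networks. In \emph{ICLR}, 2022.

\bibitem{matlang} R.~Brijder, F.~Geerts, J.~Van den Bussche, and T.~Weerwag. On the expressive power of query languages for matrices. \emph{ACM Transactions on Database Systems}, 44(4), 2019.

\bibitem{cotta} L.~Cotta, C.~Morris, and B.~Ribeiro. Reconstruction for powerful graph representations. In \emph{NeurIPS}, 2021.

\bibitem{frasca} F.~Frasca, B.~Bevilacqua, M.~M. Bronstein, and H.~Maron. Understanding and extending Subgraph GNNs by rethinking their symmetries. In \emph{NeurIPS}, 2022. arXiv:2206.11140.

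\bibitem{geertsign} F.~Geerts. The expressive power of $k$th-order invariant graph networks. arXiv:2007.12035, 2020.

\bibitem{geertsla} F.~Geerts. On the expressive power of linear algebra on graphs. \emph{Theory of Computing Systems}, 65, 2021.

\bibitem{tl} F.~Geerts and J.~L. Reutter. Expressiveness and approximation properties of graph neural networks. In \emph{ICLR}, 2022. arXiv:2204.04661.

\bibitem{hmt} L.~Henkin, J.~D. Monk, and A.~Tarski. \emph{Cylindric Algebras, Part II}. North-Holland, 1985.

\bibitem{ppgn} H.~Maron, H.~Ben-Hamu, H.~Serviansky, and Y.~Lipman. Provably powerful graph networks. In \emph{NeurIPS}, 2019. arXiv:1905.11136.

\bibitem{ign} H.~Maron, H.~Ben-Hamu, N.~Shamir, and Y.~Lipman. Invariant and equivariant graph networks. In \emph{ICLR}, 2019.

\bibitem{morris} C.~Morris, M.~Ritzert, M.~Fey, W.~L. Hamilton, J.~E. Lenssen, G.~Rattan, and M.~Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. In \emph{AAAI}, 2019.

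\bibitem{osan} C.~Qian, G.~Rattan, F.~Geerts, C.~Morris, and M.~Niepert. Ordered subgraph aggregation networks. In \emph{NeurIPS}, 2022. arXiv:2206.11168.

\bibitem{pygho} X.~Wang and M.~Zhang. PyTorch Geometric High Order: A unified library for high order graph neural network. arXiv:2311.16670, 2023.

\bibitem{wl} B.~Weisfeiler and A.~Leman. The reduction of a graph to canonical form and the algebra which appears therein. \emph{NTI, Series 2}, 9:12--16, 1968.

\bibitem{xu} K.~Xu, W.~Hu, J.~Leskovec, and S.~Jegelka. How powerful are graph neural networks? In \emph{ICLR}, 2019.

\bibitem{idgnn} J.~You, J.~Gomes-Selman, R.~Ying, and J.~Leskovec. Identity-aware graph neural networks. In \emph{AAAI}, 2021.

\bibitem{yun} C.~Yun, S.~Sra, and A.~Jadbabaie. Small ReLU networks are powerful memorizers: A tight analysis of memorization capacity. In \emph{NeurIPS}, 2019.

\bibitem{swl} B.~Zhang, G.~Feng, Y.~Du, D.~He, and L.~Wang. A complete expressiveness hierarchy for subgraph GNNs via subgraph Weisfeiler-Lehman tests. In \emph{ICML}, 2023. arXiv:2302.07090.

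\bibitem{ngnn} M.~Zhang and P.~Li. Nested graph neural networks. In \emph{NeurIPS}, 2021.

\bibitem{gnnak} L.~Zhao, W.~Jin, L.~Akoglu, and N.~Shah. From stars to subgraphs: Uplifting any GNN with local structure awareness. In \emph{ICLR}, 2022.

\end{thebibliography}

\appendix

\section{The architectures in \texorpdfstring{$\Upsilon$}{Upsilon}}\label{app:arch}

We recall the models as formalised in~\cite[Appendices A and B]{frasca}. Reconstruction GNN uses the policy ND, ID-GNN uses EGO+, and NGNN and the two GNN-AK models use EGO. Weights may change from step to step. Each sum over $V^i$ or $V^k$ below may instead be taken over $V$; we cover both variants.

\textbf{Layers.} DS-GNN, Reconstruction GNN and NGNN apply
\begin{equation}\label{eq:ds}
x^k_i\leftarrow\sigma\Big(W_1x^k_i+W_2\sum_{j\sim_k i}x^k_j\Big).
\end{equation}
DSS-GNN also passes messages between the pooled states $u_i=\sum_\ell x^\ell_i$:
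\[
x^k_i\leftarrow\sigma\Big(W_1x^k_i+W_2\sum_{j\sim_k i}x^k_j+W_3u_i+W_4\sum_{j\sim i}u_j\Big).
\]
ID-GNN gives the message from the root its own weights:
\[
x^k_i\leftarrow\sigma\Big(W_1x^k_i+W_2\sum_{j\sim_k i,\ j\neq k}x^k_j+W_3\,\ind{k\sim_k i}\,x^k_k\Big).
\]
A GNN-AK-ctx layer consists of several steps~\eqref{eq:ds} followed by
\[
x^k_i\leftarrow\phi\Big(x^i_i,\ \sum_{j\in V^i}x^i_j,\ \sum_{j\in V^i}x^j_i\Big),
\]
where $\phi$ adds or concatenates its arguments. GNN-AK omits the last argument.

\textbf{Readouts.} Each model first forms one vector per subgraph. This is $z_k=x^k_k$ for ID-GNN and the GNN-AK models, and $z_k=\sum_{j\in V^k}x^k_j$ for the others. There follow zero or more updates
\[
z_k\leftarrow\psi\Big(z_k,\sum_j z_j\Big)\quad\text{(set network)}\qquad\text{or}\qquad z_k\leftarrow\psi\Big(z_k,\sum_{j\sim k}z_j\Big)\quad\text{(NGNN)},
\]
with learned maps $\psi$. The output is $\mu(\sum_j z_j)$ for an MLP $\mu$.

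\section{Proofs for Sections~\ref{sec:gnn} to~\ref{sec:bound} -- Subgraph GNNs and closed families}\label{app:proofs}

\subsection{Writing Subgraph GNNs as matrix expressions}

\begin{table}[ht]
\centering
\caption{The terms used in Appendix~\ref{app:arch}. Each is the $(k,i)$ entry of the matrix beside it. Here $H_{ki}=x^k_i$, $U_{ki}=u_i$, $Z_{ki}=z_k$, and $D(P)=J(I\odot P)$, so that $D(P)_{ki}=P_{ii}$. To sum over $V$ instead of $V^i$ or $V^k$, replace $M$ by $J$ in that formula.}
\label{tab:terms}
\medskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ll@{\qquad\qquad}ll}
\toprule
Term & Matrix & Term & Matrix\\
\midrule
$\sum_{j\sim_k i}x^k_j$ & $\MP(H)$ & $\sum_{j\in V^i}x^i_j$ & $D(HM)$\\
$\sum_{j\sim_k i,\,j\neq k}x^k_j$ & $\MP((J-I)\odot H)$ & $\sum_{j\in V^i}x^j_i$ & $D(MH)$\\
$\ind{k\sim_k i}\,x^k_k$ & $\MP(I\odot H)$ & $x^k_k$ & $(I\odot H)J$\\
$u_i=\sum_\ell x^\ell_i$ & $U=JH$ & $\sum_{j\in V^k}x^k_j$ & $(M\odot H)J$\\
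$\sum_{j\sim i}u_j$ & $UA$ & $\sum_{j\sim k}z_j$ & $AZ$\\
$x^i_i$ & $D(H)$ & $\sum_j z_j$ & $JZ$\\
\bottomrule
\end{tabular}
\end{table}

\begin{proof}[Proof of Lemma~\ref{lem:expr}]
The mask $M$ is an expression by~\eqref{eq:mask}. So is the initial $H$, which is $\bar X$ or $(\bar X,I)$. Each identity in Table~\ref{tab:terms} follows from~\eqref{eq:mp} or by expanding the product; the one for $D(HM)$ uses the symmetry of $M$. Every step in Appendix~\ref{app:arch} applies an entrywise map to the current $H$ or $Z$ and to matrices from the table. By induction, all successive values of $H$ and $Z$ are expressions. Hence so is $\mu(JZ)$, all of whose entries equal the output.

A general base-encoder uses the multiset of neighbouring states in place of their sum. At any given step only finitely many states occur on $G_1$ and $G_2$, so their one-hot encoding is an entrywise map. Apply the same formula from the table to the encoded states. The result lists the multiplicities of the multiset, so the update is again an entrywise map of expressions.
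\end{proof}

\subsection{Closed families}

\begin{proof}[Proof of Lemma~\ref{lem:closed}]
[\textbf{\WL{3}}] The functions in (C1) are determined by the initial colour, hence by the stable one, and (C2) is immediate. By stability, two triples of the same colour have the same multiset of colours on their $a$-lines. So any $f\in\FW$ has the same sum over these two lines, which is (C3).

[\textbf{\IGNs{3}}] Each function in (C1) is computed by one layer~\eqref{eq:layer}: the $e_{ab}$ are biases, and the others copy an off-diagonal or a diagonal entry of the input.

If a stacking computes $f$ and $L$ is a layer from order three to order three, then a stacking that is one layer deeper computes $L(f)$. Indeed, let the last layer output $(f,-f)$, apply $\sigma$, and append the layer $(u,v)\mapsto L(u-v)$. Taking $L$ to be the identity, we can bring finitely many stackings to the same depth and run them side by side on separate channels. Thus $\FI$ is preserved by applying a layer to finitely many of its members. This covers affine combinations. It also gives (C3), since $S_a$ is the layer with weight $1$ when $s$ and $t$ agree outside coordinate $a$, and weight $0$ otherwise. Moreover, $\FI$ is preserved by $\sigma$ (append $\sigma$ and an identity layer), and hence by $|u|=\sigma(u)+\sigma(-u)$.

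For (C2), let $f=(f_1,\dots,f_r)$ have channels in $\FI$. Its range $R\subset\R^r$ is finite, so there is $\varepsilon>0$ such that distinct points of $R$ are at $\ell_1$-distance at least $\varepsilon$. Then
\[
\varphi(f)=\sum_{v\in R}\varphi(v)\;\sigma\Big(1-\frac{1}{\varepsilon}\sum_{c=1}^r|f_c-v_c|\Big),
\]
because the factor $\sigma(\cdots)$ is $1$ where $f=v$ and $0$ elsewhere on $\T$. The right-hand side uses only affine combinations, absolute values and $\sigma$, so it lies in $\FI$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
We use induction on the expression. (C1) covers $I$, $A$ and $\bar X$, and (C2) covers entrywise maps. For a product, evaluate at $(k,i,j)$:
\[
S_2\big(e_{23}\widehat P\big)=\sum_{i'}\ind{i'=j}\,P_{ki'}=P_{kj},\qquad
S_1\big(e_{13}\widehat Q\big)=\sum_{k'}\ind{k'=j}\,Q_{k'i}=Q_{ji}.
\]
Multiplying and summing over $j$ proves~\eqref{eq:product}. If $\widehat P,\widehat Q\in\F$, its right-hand side is in $\F$ by (C1)--(C3).
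\end{proof}

\subsection{Deriving the two bounds}

\begin{proof}[Proof of Theorem~\ref{thm:ign} and Corollary~\ref{cor:wl}]
Let $y$ be the function on $\T$ that equals $\mathcal{N}_\Theta(G_b)$ on $V_b^3$. By Lemmas~\ref{lem:expr} and~\ref{lem:product}, $y$ belongs to every closed family. By Lemma~\ref{lem:closed}, it belongs to $\FI$ and to $\FW$.

The axis sum $S_1 1$ of the constant $1$ equals $|V_b|$ on $V_b^3$. By (C2) and (C3) for $\FI$, some stacking computes $y/(S_1 1)^3$. Follow it by the invariant layer that sums over all triples, and by an MLP computing the identity. This \IGN{3} outputs $\mathcal{N}_\Theta(G_b)$ on $G_b$, which proves the theorem.

Since $y\in\FW$, triples of the same stable colour have the same value of $y$. If $\mathcal{N}_\Theta(G_1)\neq\mathcal{N}_\Theta(G_2)$, then no stable colour occurs in both graphs, which proves the corollary.
\end{proof}

\end{document}
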